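# Outbreak size distributions along the critical ray of meta-population models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When mixing is reciprocal and enough doses are available, the vaccine allocations that minimize the effective reproduction number $\mathscr R_v$ of a meta-population lie on a critical ray (Poghotanyan et al. 2018). We ask whether these allocations also minimize the *distribution* of the outbreak size. We use the branching process approximation, with an index case drawn uniformly from the unvaccinated and gamma distributed infectious periods of shape $k$. Suppose that $k\le1$, which includes the SIR model, and that the doses suffice to reach the ray. We prove that the ray then minimizes the probability of more than $j$ cases for every $j$ simultaneously, as well as the probability of a major outbreak. No convexity of $\mathscr R_v$ is needed. The proof rests on a comparison theorem for arbitrary nonnegative mean matrices and $k\le1$: every linear lower bound for the reproduction number is a stochastic lower bound for the size of a suitably seeded outbreak. Optimality of the ray can fail for each $k>1$. With too few doses to reach the ray, the allocation that minimizes $\mathscr R_v$ need not be stochastically optimal.

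**Keywords** Meta-population model; Critical ray; Outbreak size; Stochastic order; Branching process; Bernstein function

## 1 Introduction

Vaccination programs are usually designed around a reproduction number, but they are judged by the outbreaks that follow importations. One agency may wish to prevent all secondary cases, another to keep outbreaks below the size that it can trace, and a third to avoid a major epidemic. In a homogeneous population these aims agree. In a heterogeneous one, allocations with the same reproduction number can give different outbreak size distributions, so each aim might seem to require its own allocation.

Poghotanyan et al. (2018), hereafter PFGH, studied the minimization of $\mathscr R_v$ with a given number of doses. Using a theorem of Friedland (1980/81), they proved that $\mathscr R_v$ is convex for a class of mixing matrices and that all interior optima lie on one ray. They also bounded $\mathscr R_v$ below by its value under proportionate mixing. Delmas et al. (2021, 2022) extended the results on convexity and optimal rays to kernel models, and Duijzer et al. (2016) related the most efficient critical coverage to the herd effect. None of these results concerns the distribution of the outbreak size. For final size objectives, optimal allocations can be intricate and sensitive to the parameters (Keeling and Ross 2015; Yuan et al. 2015; Gavish and Katriel 2022).

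Stochastic comparisons of heterogeneous and homogeneous epidemics are available for particular structures, such as variable susceptibility, carrier-borne infection or separable transmission (Ball 1985; Lefèvre and Malice 1988; Becker and Marschner 1990; Clancy and Pearce 2013). Bizzotto et al. (2026) bound $\mathscr R_0$ and the deterministic final size when the next generation matrix is partly known. We know of no earlier result that identifies a stochastically smallest outbreak over all allocations for a general reciprocal mixing matrix.

In this paper, we show that the critical ray provides one in the branching process approximation. This holds for a uniformly chosen unvaccinated index case, whenever the ray is feasible and the gamma shape parameter satisfies $k\le1$. That range contains the exponential infectious period of the SIR model and the overdispersed offspring distributions estimated for many pathogens (Lloyd-Smith et al. 2005).

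Three earlier ideas enter. The description of the ray by a quadratic program is a weighted form of the argument of Motzkin and Straus (1965) and Wilf (1986). Leinster and Meckes (2016) proved that the solution of this program maximizes a whole family of diversity indices at once. Their theorem is the closest precedent for ours, and for $k\le 1$ its order-zero case yields our inequality for the probability of no secondary case. Finally, for $k=1$ our generating functions satisfy a quadratic vector equation. From Ajanki et al. (2017, Lemma 4.3) we take the observation that the imaginary part of such an equation bounds a spectral radius. We combine it with a subordination argument, in the spirit of Biane (1998).

Section 2 formulates the problem, and Sect. 3 states the results for the critical ray. Section 4 proves the general comparison theorem, and Sect. 5 discusses the findings. The results of Sect. 3 are proved in the Appendix.

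## 2 Description of the problem

The model of PFGH is

$$
\frac{dS_i}{dt}=(1-p_i)\theta N_i-(\lambda_i+\theta)S_i,\qquad
\frac{dI_i}{dt}=\lambda_iS_i-(\gamma+\theta)I_i,\qquad
\lambda_i=\beta a_i\sum_{j=1}^n c_{ij}\frac{I_j}{N_j}.
\tag{2.1}
$$

Sub-population $i$ has size $N_i>0$, contact rate $a_i>0$ and vaccination coverage $p_i\in[0,1]$. The parameters $\beta$, $\gamma$ and $\theta$ are the probability of infection on contact, the recovery rate and the rate of demographic turnover. We assume that the mixing matrix $C=(c_{ij})$ satisfies

$$
c_{ij}\ge0,\qquad c_{ii}>0,\qquad \sum_jc_{ij}=1,\qquad a_iN_ic_{ij}=a_jN_jc_{ji}.
\tag{2.2}
$$

The last condition is reciprocity. For their results with general $n$, PFGH also assume

**(F)** $C$ is irreducible and invertible, and the off-diagonal entries of $C^{-1}$ are nonpositive.

We assume (F) only where it is stated.

Let $\rho=\beta/(\gamma+\theta)$ and $N=\sum_iN_i$. Let $\eta=\sum_ip_iN_i<N$ be the number of doses, and put

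$$
s_i=(1-p_i)N_i,\qquad Z_{ij}=\rho a_ic_{ij}/N_j,\qquad K=Z\operatorname{diag}(s).
$$

The matrix $Z$ is symmetric by (2.2). The entry $K_{ij}$ is the mean number of infections in sub-population $j$ caused by one case in sub-population $i$. The effective reproduction number is the spectral radius $\mathscr R_v(p)=r(K)$.

In large populations, the early spread is approximated by a branching process (Ball and Donnelly 1995). Each case has an independent infectious period $L$, measured in units of its mean and gamma distributed with shape $k$, so that

$$
\mathbb E e^{-\sigma L}=(1+\sigma/k)^{-k}.
$$

Given $L$, a case of type $i$ has independent Poisson numbers of offspring of the types $j$, with means $LK_{ij}$. Its total number of offspring is thus negative binomial with dispersion $k$. Model (2.1) corresponds to $k=1$.

Let $T\in\{1,2,\dots,\infty\}$ be the total number of cases and $A$ the sum of their infectious periods. The event $T=\infty$ represents a major outbreak. Almost surely $A=\infty$ on this event, since the periods listed in breadth-first order are independent and identically distributed.

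Suppose that an importation exposes a uniformly chosen person. That person is unvaccinated with probability $1-\eta/N$, whatever the allocation. We condition on this event, so the index case has type $i$ with probability $s_i/(N-\eta)$. The resulting variables are denoted by $T(p)$ and $A(p)$.

We compare the first problem of PFGH with a much stronger requirement:

**(I)** Minimize $\mathscr R_v(p)$ among allocations with $\eta$ doses.

**(III)** Find an allocation with $\eta$ doses that minimizes $\mathbb P(T(p)>j)$ for all integers $j\ge1$ at once.

A solution of (III) minimizes $\mathbb Ef(T(p))$ for every nonnegative nondecreasing loss $f$. There is no a priori reason for one to exist.

### 2.1 Notation

- $T\ge_{st}T'$ means that $\mathbb P(T>t)\ge\mathbb P(T'>t)$ for all $t$. Equality in distribution is written $\overset{\mathscr L}{=}$.
- $T_d$ and $A_d$ refer to the single-type process with reproduction number $d>0$ and the same $k$. Note that $\mathbb P(T_d=j)>0$ for every integer $j\ge1$.
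- $D_i=\sum_jK_{ij}$ and $\alpha=1/k$.
- Powers, logarithms and arguments of complex numbers take their principal values.
- We set $z^\infty=e^{-\sigma\infty}=0$ for $0<z<1$ and $\sigma>0$.
- A *subordinator* $U$ is a nondecreasing Lévy process started at $0$, which we allow to jump to $\infty$. Its Laplace exponent $\psi$ is defined by $\mathbb Ee^{-\sigma U(t)}=e^{-t\psi(\sigma)}$.

## 3 Results for the critical ray

### 3.1 Statements of the main results

Define

$$
\mu=\min\Big\{x^TZx:\ x\ge0,\ \sum_ix_i=1\Big\}>0,
$$

and let $\mathscr X$ be the set of minimizers. Put

$$
d(\eta)=\mu(N-\eta),\qquad \eta_0=N-\max_{x\in\mathscr X}\ \min_{i:\,x_i>0}\frac{N_i}{x_i}.
$$

The first statement is essentially known (see Sect. 1). It describes the critical ray without a convexity assumption.

**Proposition 3.1** (The critical ray) *Assume (2.2). Every allocation with $\eta<N$ doses satisfies $\mathscr R_v(p)\ge d(\eta)$. Equality holds if and only if $s/(N-\eta)\in\mathscr X$, and then $D_i=d(\eta)$ whenever $s_i>0$. An allocation attaining equality exists if and only if $\eta\ge\eta_0$.*

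Under (F), $Z^{-1}$ is a symmetric nonsingular $M$-matrix, so $Z$ is positive definite and $\mathscr X$ is a single point $x^*$. The allocations $p_i=1-(N-\eta)x_i^*/N_i$ then form the critical ray of PFGH. We also allow rays on which some sub-populations are fully vaccinated.

**Theorem 3.2** (Stochastic optimality) *Assume (2.2) and $0<k\le1$. Let $p$ be an allocation with $\eta<N$ doses, and let $d=d(\eta)$.*

**(i)** *$T(p)\ge_{st}T_d$ and $A(p)\ge_{st}A_d$.*

**(ii)** *If $\mathscr R_v(p)=d$, then $T(p)\overset{\mathscr L}{=}T_d$ and $A(p)\overset{\mathscr L}{=}A_d$.*

**(iii)** *If $\mathscr R_v(p)>d$, then $\mathbb P(T(p)>j)>\mathbb P(T_d>j)$ for every integer $j\ge1$.*

*Consequently, for $\eta_0\le\eta<N$, Problems (I) and (III) have exactly the same solutions.*

The probability of a major outbreak also determines the endemic level in the deterministic model.

**Corollary 3.3** (Endemic prevalence) *Assume (2.2) and $\theta>0$. For every allocation with $\eta<N$ doses, the equilibrium of (2.1) with the largest prevalence satisfies*

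$$
\sum_iI_i\ \ge\ \frac{\theta}{\gamma+\theta}\,\max\Big\{N-\eta-\frac1\mu,\ 0\Big\}.
$$

*If $\eta\ge\eta_0$, equality holds for every solution of Problem (I).*

Neither restriction in Theorem 3.2 can be dropped, even under (F).

**Theorem 3.4** (Sharpness)

**(a)** *For every $k>1$ and $d>1$, there is a model with $n=2$ satisfying (2.2) and (F), together with a number of doses $\eta\in(\eta_0,N)$ with $d(\eta)=d$, such that some allocation off the critical ray has a strictly smaller probability of a major outbreak than the allocation on it.*

**(b)** *There is a model with $n=3$ satisfying (2.2) and (F), together with a number of doses $\eta<\eta_0$, such that for every $0<k\le1$ the solution of Problem (I) does not minimize $\mathbb P(T(p)>1)$.*

The proofs are given in Appendix A.

**Remarks**

(a) Theorem 3.2 covers subcritical, critical and supercritical values of $d$. The optimal allocation does not depend on $k\in(0,1]$ or on the loss function.

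(b) On the ray, the law of the outbreak does not depend on the type of the index case. For $k\le1$ the ray therefore also minimizes the largest value of $\mathbb P(T>j)$ over the possible types of the index case, since a maximum is at least an average.

## 4 Results for general mixing

In this section, $K$ is any nonnegative $n\times n$ matrix, and the type of the index case has an arbitrary distribution $\nu$. Reciprocity and irreducibility are not assumed.

**Theorem 4.1** (Linear bounds are stochastic bounds) *Let $0<k\le1$ and $d>0$. Suppose that*

$$
r\big(K\operatorname{diag}(x)\big)\ \ge\ d\sum_i\nu_ix_i\qquad\text{for all }x\ge0.
\tag{4.1}
$$

*Then there are subordinators $U$ and $V$ such that*

$$
T\overset{\mathscr L}{=}T_d+\Pi\Big(U\big((k+1)T_d-1\big)\Big),\qquad
A\overset{\mathscr L}{=}A_d+V(A_d).
\tag{4.2}
$$

*Here $\Pi$ is a unit-rate Poisson process with $\Pi(\infty)=\infty$, and $\Pi$, $U$, $V$ and $(T_d,A_d)$ are independent. A right-hand side is infinite when its first term is.*

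*In particular, $T\ge_{st}T_d$ and $A\ge_{st}A_d$. If $\mathbb P(T>j)=\mathbb P(T_d>j)$ for one integer $j\ge1$, then $T\overset{\mathscr L}{=}T_d$.*

The proof is given in Sect. 4.2. Its idea is to apply (4.1) to fictitious allocations $x$ built from the generating functions at *complex* arguments. Real arguments alone would compare only the transforms, and not the tail probabilities.

### 4.1 Preliminaries

We use the following classical result (Schilling et al. 2012, Theorems 5.2 and 6.2).

**Lemma 4.2** *Let $f$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, and suppose that $\operatorname{Im}f(\sigma)\ge0$ when $\operatorname{Im}\sigma>0$. Then $f$ is the Laplace exponent of a subordinator. That is,*

$$
f(\sigma)=f_0+f_1\sigma+\int_{(0,\infty)}(1-e^{-\sigma t})\,\Lambda(dt),
$$

*where $f_0\ge0$, $f_1=\lim_{\sigma\to\infty}f(\sigma)/\sigma\ge0$, and $\Lambda$ is a positive measure.*

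A function that is holomorphic across a real interval, real there, and has nonnegative imaginary part above it is nondecreasing on that interval. Hence the limit $f(0+)$ required in the cited theorem exists.

Let $\Omega=\mathbb C\setminus(-\infty,1]$. For $k\le1$, the sector

$$
\Sigma=\{te^{-\mathrm i\vartheta}:\ t>0,\ 0<\vartheta<k\pi\}
$$

is a convex subset of the lower half-plane. Write $\mathbb E_i$ for expectation with an index case of type $i$, and put $g_i(z)=\mathbb E_iz^T$. We treat $A$ and $T$ together by considering two choices of a positive vector $b$:

$$
b_i=1\quad\text{(for }A),\qquad\qquad b_i=k+D_i\quad\text{(for }T).
$$

**Lemma 4.3** (Analytic continuation) *Let $0<k\le1$. For either choice of $b$, there are holomorphic functions $M_i$ on $\Omega$ with*

$$
kM_i^{-\alpha}+(KM)_i=k+D_i+(\zeta-1)b_i.
\tag{4.3}
$$

*They satisfy $M_i(\bar\zeta)=\overline{M_i(\zeta)}$, $M_i(\zeta)\in\Sigma$ for $\operatorname{Im}\zeta>0$, and $0<M_i(\zeta)<1$ for real $\zeta>1$. For real $\zeta>1$, the two choices give, respectively,*

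$$
M_i(\zeta)=\mathbb E_ie^{-(\zeta-1)A},\qquad M_i(\zeta)=\zeta\,g_i\big(\zeta^{-(k+1)}\big).
\tag{4.4}
$$

*Proof* Start from $M^{(0)}=0$ and define

$$
w_i^{(h)}=k+D_i+(\zeta-1)b_i-(KM^{(h)})_i,\qquad M_i^{(h+1)}=\big(w_i^{(h)}/k\big)^{-k}.
$$

Let $\operatorname{Im}\zeta>0$. If $\operatorname{Im}M^{(h)}\le0$, then $\operatorname{Im}w_i^{(h)}\ge b_i\operatorname{Im}\zeta$. Hence

$$
M_i^{(h+1)}\in\Sigma,\qquad |M_i^{(h+1)}|\le\big(k/(b_i\operatorname{Im}\zeta)\big)^k.
$$

Since $k\le1$, we have $\operatorname{Im}M^{(h+1)}\le0$, and these bounds hold for all $h$ by induction. The conjugate statements hold for $\operatorname{Im}\zeta<0$.

Next let $\operatorname{Re}\zeta>1$. If $|M_j^{(h)}|\le1$ for all $j$, then $\operatorname{Re}w_i^{(h)}\ge k+b_i(\operatorname{Re}\zeta-1)$, so $|M_i^{(h+1)}|<1$. These three regions cover $\Omega$. The iterates are therefore holomorphic and locally uniformly bounded on $\Omega$.

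Let $G_h$ be the event that generation $h$ is empty, the index case being generation $0$. Conditioning on the index case shows, for $b_i=1$ and real $\zeta>1$, that

$$
M_i^{(h)}=\mathbb E_i\big[e^{-(\zeta-1)A};G_h\big].
$$

Similarly, $g_i^{(h)}(z)=\mathbb E_i[z^T;G_h]$ satisfies

$$
g_i^{(h+1)}=z\left(\frac{k+D_i-(Kg^{(h)})_i}{k}\right)^{-k}.
$$

For $b_i=k+D_i$, this gives $M_i^{(h)}=\zeta g_i^{(h)}(\zeta^{-(k+1)})$.

In both cases the iterates increase to the functions in (4.4) on $(1,\infty)$. By Vitali's theorem, they converge locally uniformly on $\Omega$. The bounds on $w_i^{(h)}$ pass to the limit $w_i$. Thus $M_i=(w_i/k)^{-k}$, which gives (4.3) and the remaining assertions. ∎

Define

$$
X(m)=\frac{-\operatorname{Im}m}{\operatorname{Im}(km^{-\alpha})}\quad(m\in\Sigma),\qquad
Y(m)=\frac{1-m}{k(m^{-\alpha}-1)}\quad(0<m<1).
$$

**Lemma 4.4** (Convexity) *If $k\le1$, then $X$ and $Y$ are positive and convex. For every $k>0$, $Y$ is an increasing bijection of $(0,1)$ onto itself. If $k>1$, then $Y$ is strictly concave.*

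*Proof* Let $k\le1$, so that $\alpha\ge1$. For $m=te^{-\mathrm i\vartheta}\in\Sigma$ we have

$$
X(m)=\big(tf(\vartheta)\big)^{1+\alpha},\qquad
f(\vartheta)=\Big(\frac{\alpha\sin\vartheta}{\sin\alpha\vartheta}\Big)^{1/(1+\alpha)}.
$$

Because $0<\vartheta\le\alpha\vartheta<\pi$ and $(\sin u)/u$ decreases on $(0,\pi)$, we have $\sin\alpha\vartheta\le\alpha\sin\vartheta$. Therefore

$$
(1+\alpha)(\log f)''=\frac{\alpha^2}{\sin^2\alpha\vartheta}-\frac1{\sin^2\vartheta}\ge0,
$$

and so $f''\ge0$. The Cartesian Hessian of $tf(\vartheta)$ has eigenvalues $0$ and $(f+f'')/t$. Thus $tf(\vartheta)$ is positive and convex on $\Sigma$, and so is its power $X$.

Now let $k>0$. The number $1/Y(m)$ is the average of $u^{-\alpha-1}$ over $[m,1]$. It decreases from $\infty$ to $1$ as $m$ increases from $0$ to $1$. Differentiating $kY=(1-m)/(1-m^\alpha)-(1-m)$ twice gives

$$
kY''=\frac{\alpha m^{\alpha-2}B(m)}{(1-m^\alpha)^3},\qquad
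B(m)=(\alpha-1)(1-m^{\alpha+1})-(\alpha+1)(m-m^\alpha).
$$

Here $B(1)=B'(1)=0$ and $B''(m)=\alpha(\alpha^2-1)m^{\alpha-2}(1-m)$. Hence $Y''$ has the sign of $\alpha-1$ on $(0,1)$. ∎

The next lemma inserts the averaged solution into the *single-type* equation.

**Lemma 4.5** *Assume (4.1) and $0<k\le1$. For either choice of $b$, put*

$$
m(\zeta)=\sum_i\nu_iM_i(\zeta),\qquad F(\zeta)=k\,m(\zeta)^{-\alpha}+d\,m(\zeta).
$$

*Then $F$ is holomorphic on $\Omega$, $\operatorname{Im}F(\zeta)>0$ for $\operatorname{Im}\zeta>0$, and $F(\zeta)>k+d$ for real $\zeta>1$.*

*Proof* By the convexity of $\Sigma$, the function $m$ takes values in $\Sigma$, in its conjugate, or in $(0,1)$. Hence $F$ is holomorphic.

Let $\operatorname{Im}\zeta>0$. Put $x_i=X(M_i)$ and $y_i=\operatorname{Im}(kM_i^{-\alpha})>0$, so that $\operatorname{Im}M_i=-x_iy_i$. The imaginary part of (4.3) reads

$$
y_i-\sum_jK_{ij}x_jy_j=b_i\operatorname{Im}\zeta>0.
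$$

The nonnegative matrix $K\operatorname{diag}(x)$ strictly decreases every coordinate of the positive vector $y$, so its spectral radius is less than one. By Jensen's inequality and (4.1),

$$
dX(m)\le d\sum_i\nu_ix_i<1.
$$

It follows that $\operatorname{Im}F=\operatorname{Im}(km^{-\alpha})\,\big(1-dX(m)\big)>0$.

For real $\zeta>1$, put $x_i=Y(M_i)$ and $y_i=k(M_i^{-\alpha}-1)>0$, so that $1-M_i=x_iy_i$. Equation (4.3) becomes

$$
y_i-\sum_jK_{ij}x_jy_j=(\zeta-1)b_i>0.
$$

The same argument gives $dY(m)<1$. Hence $F-(k+d)=k(m^{-\alpha}-1)\big(1-dY(m)\big)>0$. ∎

### 4.2 Stochastic lower bounds

*Proof of Theorem 4.1* The function $u\mapsto ku^{-\alpha}+du$ is convex on $(0,1]$, tends to $\infty$ at $0$, and equals $k+d$ at $1$. It therefore takes each value $c>k+d$ at exactly one point $H(c)\in(0,1)$. By Lemma 4.5,

$$
m(\zeta)=H(F(\zeta)),\qquad\zeta>1.
\tag{4.5}
$$

Put $W=(k+1)T_d-1$. Lemma 4.3, applied to the single-type process, gives

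$$
H(k+d+\sigma)=\mathbb Ee^{-\sigma A_d}\quad(\sigma>0),\qquad
H\big((k+d)\zeta\big)=\mathbb E\zeta^{-W}\quad(\zeta>1).
\tag{4.6}
$$

*Step 1: total infectious time.* Take $b_i=1$. By Lemmas 4.2 and 4.5, $f(\sigma)=F(1+\sigma)-k-d$ is a Laplace exponent.

As $\sigma\to\infty$, Eq. (4.3) gives $M_i(1+\sigma)\sim(k/\sigma)^k$ for every $i$. Hence $f(\sigma)/\sigma\to1$. We may thus write $f(\sigma)=\sigma+\phi(\sigma)$, where $\phi$ is the Laplace exponent of a subordinator $V$. By (4.4)–(4.6),

$$
\mathbb Ee^{-\sigma A}=\mathbb Ee^{-(\sigma+\phi(\sigma))A_d}=\mathbb Ee^{-\sigma(A_d+V(A_d))}.
$$

This proves the second identity in (4.2).

*Step 2: continuation in the generating function variable.* Take $b_i=k+D_i$, and let $g=\sum_i\nu_ig_i$. For $z\notin(-\infty,0]\cup[1,\infty)$, put

$$
\zeta=z^{-1/(k+1)},\qquad \Psi(z)=\log\frac{F(\zeta)}{(k+d)\zeta}.
$$

If $\operatorname{Im}z<0$, then $0<\arg\zeta<\pi/(k+1)$ and $0<\arg F(\zeta)<\pi$. Thus $\Psi$ is holomorphic in the lower half-plane, with

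$$
\operatorname{Im}\Psi(z)=\arg F(\zeta)-\arg\zeta.
\tag{4.7}
$$

It is also holomorphic across $(0,1)$, real there, and satisfies $\Psi(\bar z)=\overline{\Psi(z)}$. We claim that it extends holomorphically to $\mathbb C\setminus[1,\infty)$.

For $0<z<1$, Eq. (4.4) gives $m(\zeta)=\zeta g(z)=\zeta^{-k}g(z)/z$. Hence

$$
F(\zeta)/\zeta=k\big(g(z)/z\big)^{-\alpha}+d\,g(z).
\tag{4.8}
$$

The power series $g(z)/z$ has real coefficients and constant term $\mathbb P(T=1)>0$. The right-hand side of (4.8) is therefore holomorphic near $z=0$, and positive for small real $z$. By the identity theorem, (4.8) holds in a small disc slit along the negative axis. This extends $\Psi$ to a neighborhood of $0$.

Approaching the negative $z$-axis from below corresponds to approaching the ray $\zeta=te^{\mathrm i\pi/(k+1)}$, $t>0$. This ray lies in the open upper half-plane, so $F(\zeta)/\zeta$ is a real-analytic function of $t$ along it. By (4.8), this function is real for large $t$. It is therefore real for all $t>0$.

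It is also nonzero, and $\arg F(\zeta)-\arg\zeta$ lies in $(-\pi,\pi)$. Hence it is positive. So $\Psi$ has real, continuous boundary values on $(-\infty,0)$, and the Schwarz reflection principle proves the claim.

*Step 3: the sign of $\operatorname{Im}\Psi$.* By (4.7), $\operatorname{Im}\Psi$ is a bounded harmonic function in the lower half-plane. It vanishes on $(-\infty,1)$. Moreover,

$$
\operatorname{Im}\Psi(z)>-\arg\zeta=-\frac{|\arg z|}{k+1},
$$

and the right-hand side tends to zero at every point of $[1,\infty)$. The minimum principle for bounded harmonic functions in a half-plane gives $\operatorname{Im}\Psi\ge0$ for $\operatorname{Im}z<0$.

Thus $\psi(\sigma)=\Psi(1-\sigma)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, has nonnegative imaginary part in the upper half-plane, and is real on $(0,\infty)$. In particular it is nondecreasing on $(0,\infty)$. For $0<\sigma<1$, the inequality $F>k+d$ gives

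$$
\psi(\sigma)>\frac{\log(1-\sigma)}{k+1}.
$$

Letting $\sigma\downarrow0$ shows that $\psi\ge0$ on $(0,\infty)$. By Lemma 4.2, $\psi$ is the Laplace exponent of a subordinator $U$.

*Step 4: identification of the law.* For $0<z<1$, Eqs. (4.5) and (4.6) give

$$
\zeta g(z)=H\big((k+d)\zeta e^{\psi(1-z)}\big)=\mathbb E\big[\zeta^{-W}e^{-W\psi(1-z)}\big].
$$

Now $\zeta^{-W-1}=z^{T_d}$ and $e^{-t\psi(1-z)}=\mathbb Ez^{\Pi(U(t))}$. Dividing by $\zeta$, we obtain

$$
g(z)=\mathbb Ez^{T_d+\Pi(U(W))},
$$

which is the first identity in (4.2).

Finally, suppose that $\psi(1)>0$. On $\{T_d=j\}$, the term $\Pi(U(W))$ is positive with probability $1-e^{-((k+1)j-1)\psi(1)}>0$. Hence $\mathbb P(T>j)>\mathbb P(T_d>j)$ for every integer $j\ge1$. If instead $\psi(1)=0$, then $\psi\equiv0$ by the representation in Lemma 4.2, and $T\overset{\mathscr L}{=}T_d$. This completes the proof. ∎

When the numbers of susceptibles are allowed to vary, Theorem 4.1 has a converse.

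**Corollary 4.6** *Let $Z$ be any nonnegative square matrix, $c\ge0$ a vector, and $0<k\le1$. The following are equivalent.*

**(a)** *$r(Z\operatorname{diag}(s))\ge c\cdot s$ for all $s\ge0$.*

**(b)** *For every $s\ge0$ with $c\cdot s>0$, the outbreak with $K=Z\operatorname{diag}(s)$ and $\nu_i=c_is_i/(c\cdot s)$ satisfies $T\ge_{st}T_{c\cdot s}$.*

*Proof* Applying (a) to the vector $(s_ix_i)$ gives (4.1) with $d=c\cdot s$, and hence (b). If (a) fails at $s$, rescale $s$ so that $r(Z\operatorname{diag}(s))<1<c\cdot s$. Then $T$ is finite almost surely but $T_{c\cdot s}$ is not, so (b) fails. ∎

We now return to Model (2.1). The next result strengthens the lower bound in Theorem 4.1 of PFGH. It also applies to allocations that are far from optimal.

**Corollary 4.7** *Assume (2.2) and $0<k\le1$, and let $Z$ be positive semi-definite, as it is under (F). Let $p$ be any allocation with $\eta<N$.*

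**(a)** *If $\nu_i\propto a_i^2s_i$, then $T\ge_{st}T_d$ and $A\ge_{st}A_d$, where $d=\rho\sum_ia_i^2s_i\big/\sum_ia_iN_i$ is the value of $\mathscr R_v(p)$ under proportionate mixing.*

**(b)** *If $\nu_i\propto s_iv_i^2$, where $v\ge0$ is a right Perron vector of $K$, then the same inequalities hold with $d=\mathscr R_v(p)$.*

*Proof* For any $s'\ge0$ and any $y$ with $y^TZy>0$, take the Rayleigh quotient of $Z^{1/2}\operatorname{diag}(s')Z^{1/2}$ at $Z^{1/2}y$. This gives

$$
r\big(Z\operatorname{diag}(s')\big)\ge\frac{\sum_is_i'(Zy)_i^2}{y^TZy}.
\tag{4.9}
$$

For (a), take $y_i=N_i$, so that $(Zy)_i=\rho a_i$. For (b), take $y_i=s_iv_i$, so that $Zy=\mathscr R_v(p)v$. In each case, (4.9) with $s'_i=s_ix_i$ is (4.1) for the stated $\nu$ and $d$. ∎

Under the assumptions of (b), a homogeneous model with the *correct* reproduction number is thus optimistic. For every threshold $j$, some sub-population starts outbreaks of more than $j$ cases at least as often as that model predicts.

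### 4.3 Example: the case of Jacquez mixing

Let $\epsilon_i\in(0,1)$, and consider the mixing function of Jacquez et al. (1988),

$$
c_{ij}=\epsilon_i\delta_{ij}+(1-\epsilon_i)\frac{(1-\epsilon_j)a_jN_j}{\sum_l(1-\epsilon_l)a_lN_l}.
$$

By Proposition 4.12 of PFGH, $C^{-1}$ is obtained by replacing each $\epsilon_i$ with $1/\epsilon_i$, and (F) holds. Define

$$
\bar a=\frac{\sum_j(\epsilon_j^{-1}-1)a_jN_j}{\sum_j(\epsilon_j^{-1}-1)N_j},\qquad
\xi_i=\frac1{\epsilon_i}\Big(\frac1{a_i}-\frac{1-\epsilon_i}{\bar a}\Big).
$$

Then $(Z^{-1}\mathbf 1)_i=N_i\xi_i/\rho$. If $(1-\epsilon_i)a_i\le\bar a$ for all $i$, this vector is nonnegative. Since $Z$ is positive definite, it is then proportional to $x^*$. Hence

$$
p_i^*=1-\frac{(N-\eta)\xi_i}{\sum_jN_j\xi_j},\qquad
\mu=\frac{\rho}{\sum_jN_j\xi_j},\qquad
\eta_0=N-\frac{\sum_jN_j\xi_j}{\max_i\xi_i}.
$$

For $k\le1$ and $\eta_0\le\eta<N$, this explicit allocation is the unique solution of Problem (III). If all contact rates are equal, then $\eta_0=0$, and uniform coverage is stochastically optimal for every number of doses.

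## 5 Discussion

We asked whether the allocations that minimize $\mathscr R_v$ also minimize the outbreak size in distribution. For reciprocal mixing, a uniformly chosen unvaccinated index case and $k\le1$, they do whenever the critical ray is feasible. In this range, a planner need not choose between preventing secondary cases, limiting outbreak sizes and avoiding major epidemics. In Model (2.1), the same allocation minimizes endemic prevalence.

The two parts of the argument use different assumptions. Reciprocity makes the optimal population effectively homogeneous, in that every unvaccinated person would infect the same number of others on average. The comparison theorem needs no reciprocity. It shows that an outbreak satisfying (4.1) is, in law, a homogeneous outbreak with further cases added. The SIR model lies exactly at the boundary of the range of gamma shapes for which this holds in general.

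Our stochastic results concern the branching process, which treats all major outbreaks as one event. They do not rank the final sizes of major outbreaks in finite populations. The counterexample for $k>1$ is supercritical, and we do not know whether Theorem 3.2 holds for $k>1$ when $d(\eta)\le1$. We have also not compared the calendar durations of outbreaks.

## A Appendix

### A.1 Proofs of Proposition 3.1, Theorem 3.2 and Corollary 3.3

*Proof of Proposition 3.1* For nonzero $s\ge0$, the matrix $Z\operatorname{diag}(s)$ has the same spectral radius as the symmetric matrix $(\sqrt{s_i}Z_{ij}\sqrt{s_j})$. The Rayleigh quotient at $(\sqrt{s_i})$ gives

$$
r\big(Z\operatorname{diag}(s)\big)\ \ge\ \frac{s^TZs}{\sum_is_i}\ \ge\ \mu\sum_is_i.
\tag{A.1}
$$

This proves the lower bound, and shows that equality requires $x=s/(N-\eta)\in\mathscr X$.

Conversely, let $x\in\mathscr X$. The Lagrange condition says that $(Zx)_i$ is constant on the support of $x$, and the constant is $x^TZx=\mu$. Hence $D_i=d(\eta)$ on that support. The other columns of $K$ vanish, so $r(K)=d(\eta)$.

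Finally, $(N-\eta)x_i\le N_i$ holds for all $i$ and some $x\in\mathscr X$ exactly when $\eta\ge\eta_0$. ∎

*Proof of Theorem 3.2* Let $\nu_i=s_i/(N-\eta)$. Applying (A.1) to the vector $(s_ix_i)$ gives (4.1) with $d=d(\eta)$. Part (i) follows from Theorem 4.1.

For (ii), only types with $s_i>0$ occur in the outbreak, and each has $D_i=d$ by Proposition 3.1. Given its infectious period $L$, every case thus has a Poisson number of offspring with mean $Ld$. Forgetting the types leaves the single-type process.

For (iii), suppose that $\mathbb P(T(p)>j)=\mathbb P(T_d>j)$ for some $j\ge1$. By Theorem 4.1, $\mathbb P(T(p)=1)=\mathbb P(T_d=1)$.

When $s_i>0$, we have $D_i\ge Z_{ii}s_i>0$. Put $x_i=1/D_i$ for these $i$, and $x_i=0$ otherwise. The row sums of $\operatorname{diag}(x)K$ are at most one, so (4.1) gives $\sum_i\nu_ix_i\le1/d$.

The function $\chi(t)=(t/(t+\alpha))^k$ is strictly increasing and strictly concave for $k\le1$. Therefore

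$$
\mathbb P(T(p)=1)=\sum_i\nu_i\chi(x_i)\le\chi\Big(\sum_i\nu_ix_i\Big)\le\chi(1/d)=\mathbb P(T_d=1).
$$

Equality forces $D_i=d$ whenever $s_i>0$, and hence $\mathscr R_v(p)=d$. This proves (iii). The last assertion follows from (i)–(iii) and Proposition 3.1. ∎

*Proof of Corollary 3.3* At an equilibrium of (2.1), put $u_i=\lambda_i/(\lambda_i+\theta)$. Then

$$
I_i=\frac{\theta s_iu_i}{\gamma+\theta},\qquad \lambda_i=\theta(Ku)_i.
$$

Equilibria thus correspond to solutions $u\in[0,1]^n$ of

$$
u_i=\frac{(Ku)_i}{1+(Ku)_i}.
$$

The greatest solution is the vector of survival probabilities of the branching process with $k=1$. At the corresponding equilibrium,

$$
\sum_iI_i=\frac{\theta(N-\eta)}{\gamma+\theta}\,\mathbb P(T(p)=\infty).
$$

For $k=1$, we have $\mathbb P(T_d=\infty)=\max\{1-1/d,0\}$. Parts (i) and (ii) of Theorem 3.2 complete the proof. ∎

### A.2 Proof of Theorem 3.4

(a) Take Jacquez mixing with $n=2$, $N_1=N_2$, $\epsilon_1=\epsilon_2=\epsilon$ and $\rho a_1=\rho a_2=R>d$. By Sect. 4.3, the ray is uniform vaccination, $\eta_0=0$ and $d(\eta)=R(1-\eta/N)$.

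Choose $\eta$ so that $d(\eta)=d$. Choose $p$ so that $R(1-p_i)=d_i$, where $d_1=d+\delta$, $d_2=d-\delta$ and $0<\delta<\min\{d-1,R-d\}$. This allocation also uses $\eta$ doses.

A single-type process with reproduction number $t>1$ has extinction probability $Y^{-1}(1/t)$. By Lemma 4.4, $Y^{-1}$ is strictly convex for $k>1$. Hence $t\mapsto tY^{-1}(1/t)$ is strictly convex on $(1,\infty)$.

At $\epsilon=1$ the two sub-populations are isolated, and

$$
\mathbb P(T(p)<\infty)=\frac{d_1Y^{-1}(1/d_1)+d_2Y^{-1}(1/d_2)}{2d}>Y^{-1}(1/d)=\mathbb P(T_d<\infty).
$$

So there is a finite $j$ with $\mathbb P(T(p)\le j)>\mathbb P(T_d<\infty)$. The left-hand side is a finite sum of probabilities of typed trees, each continuous in $\epsilon$. The inequality therefore persists for some $\epsilon<1$, for which (F) holds.

For this $\epsilon$, we have $\mathbb P(T(p)=\infty)<\mathbb P(T_d=\infty)$. The outbreak on the ray has the law of $T_d$, because the proof of Theorem 3.2(ii) applies to every $k$. This proves (a).

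(b) Take $(N_1,N_2,N_3)=(24,8,8)$ and $\eta=4$, in any unit of population. For any $\tau>0$, let

$$
Z=\tau\begin{pmatrix}2&1&1\\1&3&2\\1&2&2\end{pmatrix},\qquad
Z^{-1}=\frac1{3\tau}\begin{pmatrix}2&0&-1\\0&3&-3\\-1&-3&5\end{pmatrix}.
$$

Setting $\rho a_i=\sum_jZ_{ij}N_j$ and $c_{ij}=Z_{ij}N_j/(\rho a_i)$ gives a model satisfying (2.2) and (F). Here $x^*=(\tfrac12,0,\tfrac12)$ and $\eta_0=24>\eta$.

For $s=(21,7,8)$, the matrix $K$ has Perron vector $v=(8,8,7)^T$ and eigenvalue $56\tau$. Every allocation with four doses has $\sum_is_i'=36$ and $s_3'\le8$. Thus

$$
\sum_is_i'v_i^2=64\cdot36-15s_3'\ \ge\ \sum_is_iv_i^2.
$$

Inequality (4.9) with $y_i=s_iv_i$ now gives $r(Z\operatorname{diag}(s'))\ge56\tau$. Hence $s$ solves Problem (I), and the solution is unique by the strict convexity in Theorem 4.2 of PFGH.

At this allocation, $D=\tau(57,58,51)$. Put $f(t)=(1+t/k)^{-k}$ and $h_i=-f'(D_i)=(1+D_i/k)^{-k-1}$. Then

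$$
36\,\mathbb P(T=1)=\sum_is_if\big((Zs)_i\big).
$$

The derivative of this expression in the feasible direction $(1,-1,0)$ is

$$
f(D_1)-f(D_2)+\tau\,(14h_2+8h_3-21h_1).
$$

We have $f(D_1)>f(D_2)$ and $h_3\ge h_1$. For $k\le1$ we also have $h_2\ge(57/58)^2h_1>\tfrac{13}{14}h_1$. The derivative is therefore positive. Moving a few doses from sub-population 1 to sub-population 2 strictly reduces $\mathbb P(T>1)$, which proves (b). ∎
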